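\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\DeclareMathOperator{\vcdim}{VCdim}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Var}{Var}

\title{A dichotomy for the VC dimension of\\ group convolutional neural networks}
\author{Claude}
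\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine which group convolutional neural networks on a compact group have finite VC dimension. If the kernels are band-limited, then networks of any depth with $W$ parameters and $U$ units have VC dimension $O(W^2U^2)$, without any discretization of the group or restriction on the weights and inputs. For every other kernel, a single unit with two trainable biases already has infinite VC dimension. On connected semisimple groups such as $SO(3)$, we also find the VC dimension of this two-parameter ReLU network for every kernel. Up to constants, it is the logarithm of the rank of the convolution operator.
\end{abstract}

\noindent\textbf{Keywords:} Group convolutional neural networks, VC dimension, band-limited kernels, period integrals

\noindent\textbf{Mathematics Subject Classification:} 68T07, 68Q32, 43A77, 14P10

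\section{Introduction}

Group convolutional neural networks (G-CNNs) build a symmetry of the data into the architecture by replacing the linear layers of a network with convolutions on a group \cite{CW,KT}. The relevant group is often infinite. Spherical CNNs, for example, convolve on $SO(3)$ \cite{CGKW}. A main reason for using these models is the expectation that they need fewer samples, and benefits of invariance have been proved in several settings \cite{BVB,El}.

Petersen and Sepliarskaia \cite{PS} found an obstacle to this expectation. They studied the class $\cH(\K)$ given by one convolution with a fixed kernel $\K$, a ReLU, average pooling, and two trainable biases. On a finite group $G$, the largest VC dimension of such a class is about $\log_2|G|$. On an infinite compact group, they constructed for each $m$ a kernel with VC dimension at least $m$. Sepliarskaia, Langer, and Schmidt-Hieber \cite{SLS} treated deep networks on a discretized group, extending the bounds of \cite{BHLM}. Their upper and lower bounds both diverge as the discretization is refined.

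These results leave open whether a given kernel on an infinite group leads to a learnable model. The kernels in \cite{PS} are specially constructed and change with $m$, and the upper bounds of \cite{PS,SLS} do not apply to infinite groups. We answer this question for all compact groups and all bounded kernels. The deciding quantity is the \emph{rank} of $\K$, the dimension of the span of its translates. A kernel of finite rank is called \emph{band-limited}.

\begin{itemize}
\item If $\K$ is not band-limited, then $\vcdim(\cH(\K))=\infty$ (Theorem~\ref{thm:infinite}).
\item If all kernels are band-limited, then every architecture with $W$ parameters and $U$ units has VC dimension $O(W^2U^2)$. For bandwidth $N$ on a compact Lie group, the bound is $N^\kappa W^2U^2+C_N$, where $\kappa$ and $C_N$ do not depend on the architecture (Theorem~\ref{thm:deep}).
\item On a connected semisimple group of dimension $d$, every kernel of rank at least two satisfies
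\[
\Big\lfloor\log_2\frac{\rank(\K)}{d+1}\Big\rfloor\le\vcdim(\cH(\K))\le C_G\log_2\rank(\K)
\]
(Theorem~\ref{thm:sharp}). The lower bound holds on every compact Lie group, finite groups included.
\end{itemize}

Thus the rank of the kernel takes over the role that the order of the group has in \cite{PS}. In particular, \emph{on a connected group every nonzero local filter has infinite VC dimension, however smooth it is, whereas truncating its Fourier series gives polynomial sample complexity at every depth.} The order $W^2U^2$ is that of the Karpinski--Macintyre bound for sigmoid networks \cite{KM}. We do not claim that it is optimal, and our additive constant $C_N$ is not explicit.

The difficulty in the upper bounds is that integration over the group turns a ReLU layer into a transcendental function of its input, namely a period integral. Finiteness alone can be deduced from the o-minimality of such integrals \cite{CLR,La}; see \cite{Kr} for this approach to neural networks. Varchenko \cite{Va} proved uniform finiteness for systems of equations in periods, and Binyamini \cite{Bi} obtained primitive recursive bounds. A polynomial VC bound requires a count that is only singly exponential in the number of periods involved. We obtain one by combining Khovanskii's use of Rolle's theorem \cite{Kh} with an average over changes of basis. The logarithmic upper bound adapts to higher dimensions the method by which Dong, Liu, and Sun \cite{DLS} bounded the number of zeros of Abelian integrals.

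Section~\ref{sec:model} defines the networks. Section~\ref{sec:main} states the main results, and then proves the upper bounds and the lower bounds.

\section{Group convolutional neural networks}\label{sec:model}

\subsection{Preliminaries}

Let $G$ be a compact Hausdorff group with Haar probability measure $\mu$. Signals and kernels are bounded measurable real functions on $G$. Their convolution is the continuous function
\[
(f*\K)(g)=\int_G f(gh^{-1})\K(h)\,d\mu(h)=\int_G f(h)\K(h^{-1}g)\,d\mu(h).
\]
The map $f\mapsto f*\K$ commutes with left translations.

\begin{definition}[Rank of a kernel]
The \emph{rank} of $\K$ is the dimension of the span of its left translates in $L^2(G)$, or equivalently the rank of the operator $f\mapsto f*\K$. The kernel is \emph{band-limited} if its rank is finite.
\end{definition}

Let $\cR(G)$ be the algebra of continuous real functions of finite rank. By the Peter--Weyl theorem, it is dense in $L^2(G)$, and every band-limited kernel agrees almost everywhere with one of its elements. Hence, for every kernel,
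\[
V_\K=\{f*\K: f\in\cR(G)\}
\]
is a left-invariant subspace of $\cR(G)$ of dimension $\rank(\K)$.

We regard a compact Lie group as a closed subgroup of a fixed orthogonal group $O(n)$. It is then a real algebraic set, and $\cR(G)$ consists of the polynomials in the matrix entries.

\begin{definition}[Bandwidth]
For a compact Lie group $G$, let $\cP_N$ be the space of restrictions to $G$ of polynomials of degree at most $N$. Its elements have \emph{bandwidth at most $N$}.
\end{definition}

\begin{example}
On $SO(2)$, the space $\cP_N$ consists of the trigonometric polynomials of degree at most $N$. On $SO(3)$, it is spanned by the real Wigner functions of degree at most $N$. The heat kernels on these groups are analytic but not band-limited.
\end{example}

We use standard facts on semialgebraic sets from \cite{BCR}. A solution of a square system of equations is \emph{nondegenerate} if the Jacobian matrix is invertible there.

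\subsection{The G-CNN model}

An \emph{activation} is a continuous function $\sigma\colon\R\to\R$ with finitely many polynomial pieces that is not itself a polynomial. The main example is the ReLU, $\sigma(t)=t_+$. We put $\sign(t)=1$ for $t>0$ and $\sign(t)=-1$ otherwise.

\begin{definition}[G-CNN class]
Fix kernels $\K_1,\dots,\K_S$. A G-CNN with $U$ units maps a finite tuple of signals $(f_i)$ to $\sign(o)$, where
\begin{equation}\label{eq:net}
u_j=b_j+\sum_{i,s}\alpha_{jis}\,f_i*\K_s+\sum_{i<j}\sum_s\beta_{jis}\,\sigma(u_i)*\K_s\quad(j=1,\dots,U),\qquad
o=b_0+\sum_{j=1}^U a_j\int_G\sigma(u_j)\,d\mu.
\end{equation}
Each coefficient is either fixed or equal to one of $W$ real parameters. The classifiers obtained by varying the parameters form a \emph{G-CNN class with $W$ parameters and $U$ units}.
\end{definition}

Depth, width, and the number of input channels are arbitrary. Fully connected layers after pooling are obtained with the constant kernel. Every connection passes through a kernel. A pointwise connection corresponds to a Dirac measure, which is not a kernel if $G$ is infinite.

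\begin{definition}[Shallow G-CNNs with fixed kernel]
The class $\cH_U(\K)$ consists of the classifiers
\[
f\mapsto\sign\Big(c_0+\sum_{j=1}^U\int_G\sigma(f*\K+c_j)\,d\mu\Big),\qquad c_0,\dots,c_U\in\R.
\]
We write $\cH(\K)=\cH_1(\K)$. For the ReLU, this is the class studied in \cite{PS}.
\end{definition}

\begin{remark}
Signals on a homogeneous space $G/H$ lift to right $H$-invariant signals on $G$, so our upper bounds apply to them. The lower bounds apply with $\K$ replaced by its average $g\mapsto\int_H\K(hg)\,dh$.
\end{remark}

\section{VC dimension of a G-CNN associated with a compact group}\label{sec:main}

We refer to \cite{SB} for the VC dimension and for its equivalence with distribution-free sample complexity. The following two theorems are our main results.

\begin{theorem}[Dichotomy]\label{thm:dichotomy}
Let $G$ be a compact group, $\sigma$ an activation, and $\K_1,\dots,\K_S$ kernels.
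\begin{enumerate}
\item If all $\K_s$ are band-limited, then there is $C$ such that every G-CNN class with these kernels, $W$ parameters, and $U$ units has VC dimension at most $CW^2U^2$.
\item If some $\K_s$ is not band-limited, then the two-parameter class $\cH(\K_s)$ has infinite VC dimension.
\end{enumerate}
\end{theorem}

\begin{proof}
In the first case, $G$ acts orthogonally on the finite-dimensional span of the translates of the kernels. The kernels factor through the image $G'$ of this action, which is a compact Lie group. Averaging the inputs over the fibres of $G\to G'$ does not change \eqref{eq:net}, so Theorem~\ref{thm:deep} for $G'$ applies. The second case is Theorem~\ref{thm:infinite}.
\end{proof}

\begin{theorem}[Order of the VC dimension for every kernel]\label{thm:sharp}
Let $G$ be a connected compact semisimple Lie group of dimension $d$, and let $\sigma$ be the ReLU. There is $C_G$ such that, whenever $2\le\rank(\K)\le\infty$,
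\[
\Big\lfloor\log_2\frac{\rank(\K)}{d+1}\Big\rfloor\le\vcdim(\cH(\K))\le C_G\log_2\rank(\K).
\]
\end{theorem}

\begin{proof}
The lower bound follows from Theorems~\ref{thm:infinite} and~\ref{thm:finite}. By Theorem~\ref{thm:log}, it remains to show that a kernel of finite rank has bandwidth $O(\rank(\K))$.

Such a kernel is a sum of matrix coefficients of irreducible representations $\pi$ with $\dim\pi\le\rank(\K)$. The highest weight $\lambda$ of $\pi$ satisfies $\langle\lambda,\alpha^\vee\rangle<\dim\pi$ for every simple root $\alpha$. The dominant weights of $G$ form a finitely generated monoid. Since $G$ is semisimple, $\lambda$ is a sum of $O(\dim\pi)$ generators. The representation $\pi$ occurs in the corresponding tensor product, so its matrix coefficients have degree $O(\dim\pi)$.
\end{proof}

\begin{corollary}[Local filters]
Let $G$ be connected, and let $\K$ be nonzero in $L^2(G)$ and zero on a nonempty open set. Then $\vcdim(\cH(\K))=\infty$.
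\end{corollary}

\begin{proof}
A band-limited kernel comes from an analytic function on a connected Lie quotient of $G$. If it vanishes on an open set, then it is zero.
\end{proof}

\subsection{Upper bounds on the VC dimension}

\begin{theorem}[Upper bound for deep networks]\label{thm:deep}
Let $G$ be a compact Lie group and $\sigma$ an activation. There are $\kappa=\kappa(G,\sigma)$ and, for each $N\ge2$, a constant $C_N=C_N(G,\sigma)$ such that every G-CNN class $\cH$ with $W$ parameters, $U$ units, and kernels of bandwidth at most $N$ satisfies
\[
\vcdim(\cH)\le N^\kappa W^2U^2+C_N.
\]
\end{theorem}

Identify $\cP_N$ with $\R^\rho$ through an orthonormal basis, and note that $\rho\le(N+1)^{n^2}$. Let $\tau'=\sigma$ and set
\[
\Phi(u)=\int_G\tau(u(g))\,d\mu(g),\qquad u\in\cP_N.
\]
Then $\Phi$ is continuously differentiable, and $\nabla\Phi(u)$ is the orthogonal projection of $\sigma(u)$ onto $\cP_N$. Until the end of Subsection~\ref{sec:count}, $C$ denotes constants that depend only on $G$, $\sigma$, and $N$. The theorem rests on the following count.

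\begin{proposition}\label{prop:count}
There are a nonzero polynomial $Q$ on $\R^\rho$ and a positive integer $r\le N^{\kappa_0}$, with $\kappa_0=\kappa_0(G,\sigma)$, such that $\Phi$ is analytic on $\{Q\ne0\}$ and the following holds. Let the unknowns $x\in\R^p$ contain $k\ge1$ disjoint blocks $x^{(1)},\dots,x^{(k)}\in\R^\rho$. Consider $p$ polynomial equations of degree at most $D$ in $x$ and the entries of $\nabla\Phi(x^{(i)})$ and $\nabla^2\Phi(x^{(i)})$. The number of nondegenerate solutions with $Q(x^{(i)})\neq0$ for all $i$ is at most
\[
2^{3L^2}(LD)^{CL},\qquad\text{where } L=p+1+rk.
\]
\end{proposition}

We prove it in Subsections~\ref{sec:tame} and~\ref{sec:count}. The passage from solutions to sign patterns follows the approach of Warren \cite{Wa} and of Karpinski and Macintyre \cite{KM}.

\begin{proof}[Proof of Theorem~\ref{thm:deep}]
The constants and the functions $h\mapsto\K_s(h^{-1}g)$ belong to $\cP_N$. Hence we may replace $\sigma(u_j)$ by $\nabla\Phi(u_j)$ in \eqref{eq:net}. For a fixed input, $u_j\in\R^\rho$ is then a polynomial of degree at most two in the parameter vector $w\in\R^W$ and $\nabla\Phi(u_1),\dots,\nabla\Phi(u_{j-1})$. The output has the same form.

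Suppose that $m\ge1$ inputs are shattered, and choose one parameter vector for each of the $2^m$ labelings. Write $u_{ij}(w)$ and $o_i(w)$ for the values on the $i$th input. Subtract a small positive constant from each $o_i$, so that it is nonzero at the chosen vectors. Then, for $j=1,\dots,U$ in turn, add a small constant vector to the formula for each $u_{ij}$, so that $Q(u_{ij})\ne0$ at the chosen vectors. By continuity, this can be done without changing the labelings or making an output zero.

Set $h_0(w)=T-|w|^2$ with $T$ large, and
\[
h_i(w)=\Big(o_i(w)\prod_{j=1}^U Q(u_{ij}(w))\Big)^2,\qquad i=1,\dots,m.
\]
These functions are continuous. They are analytic on the open set $O$ where all of them are positive. By Sard's theorem, we can choose small $\epsilon_0,\dots,\epsilon_m>0$ and $\lambda\in\R^W\setminus\{0\}$ such that, for every $I\subset\{0,\dots,m\}$, the vector $(\epsilon_i)_{i\in I}$ is a regular value of $(h_i)_{i\in I}$ on $O$, and all solutions $(w,t)\in O\times\R^I$ of
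\begin{equation}\label{eq:lagrange}
h_i(w)=\epsilon_i\quad(i\in I),\qquad\sum_{i\in I}t_i\nabla h_i(w)=\lambda
\end{equation}
are nondegenerate.

The chosen vectors lie in different connected components of the compact set $\{h_i\ge\epsilon_i\text{ for all }i\}$. On each component, take a point where $\langle\lambda,w\rangle$ is maximal, and let $I$ be the set of active constraints there. Then $|I|\le W$, and the point solves \eqref{eq:lagrange} by the Lagrange multiplier rule. There are at most $(m+2)^W$ such sets $I$.

If $I\subset\{0\}$, then \eqref{eq:lagrange} has at most two solutions. Otherwise, add the $u_{ij}$ with $i\in I\setminus\{0\}$ as unknowns, together with their defining equations. These equations are triangular with unit diagonal, so the solutions remain nondegenerate. By the chain rule, Proposition~\ref{prop:count} applies with $k\le WU$, $p\le2W+\rho WU$, and $D\le CU$. With $L_0=(\rho+r+3)WU$, we obtain
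\[
m\le W\log_2(m+2)+3L_0^2+CL_0\log_2L_0.
\]
Since $W\log_2(m+2)\le2W\sqrt m\le m/2+2W^2$, this gives $m\le8L_0^2+C_N$.
\end{proof}

For two parameters, the dependence on the bandwidth is logarithmic.

\begin{theorem}[Upper bound for two parameters]\label{thm:log}
Let $G$ be a compact Lie group and $\sigma$ the ReLU. There is $C_G$ such that $\vcdim(\cH(\K))\le C_G\log_2N$ for every $N\ge2$ and every $\K\in\cP_N$.
\end{theorem}

\begin{proof}
Put $F_u(c)=\int_G(u+c)_+\,d\mu$. Lemma~\ref{lem:signs} below shows that $F_u-F_v$ has at most $N^{\kappa_1}$ sign changes for $u,v\in\cP_N$, where $\kappa_1=\kappa_1(G)$.

Let $f_1,\dots,f_m$ be shattered and set $u_i=f_i*\K$. For every $A\subset\{1,\dots,m\}$ of size $\lfloor m/2\rfloor$, there is $c_A$ with $F_{u_i}(c_A)>F_{u_j}(c_A)$ for all $i\in A$ and $j\notin A$. The numbers $c_A$ are distinct. If $c_A$ and $c_B$ are consecutive, $i\in A\setminus B$, and $j\in B\setminus A$, then $F_{u_i}-F_{u_j}$ changes sign between them. Therefore
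\[
\frac{2^m}{m+1}\le\binom m{\lfloor m/2\rfloor}\le1+m^2N^{\kappa_1}.\qedhere
\]
\end{proof}

\subsubsection{The differential equation of a layer}\label{sec:tame}

A \emph{cell} of a nonzero polynomial $Q$ on $\R^\rho$ is a connected component of $\{Q\ne0\}$. There are finitely many cells. A \emph{chain} on a cell is a finite tuple $y$ of real analytic functions with the following properties:
\begin{itemize}
\item it contains the coordinates and $1/Q$;
\item each $y_j$ satisfies $P_j(u,y_j)=0$ and $\partial_{y_j}P_j(u,y_j)\ne0$ on the cell, for some polynomial $P_j$;
\item the ring $\R[y]$ is closed under partial derivatives.
\end{itemize}
Any finite family of semialgebraic functions is part of a chain on each cell, once $Q$ is replaced by a suitable multiple. Indeed, the functions are analytic outside a hypersurface. Take their minimal polynomials $P_j$ on each remaining component and adjoin the functions $1/\partial_{y_j}P_j(u,y_j)$. Implicit differentiation gives the third property, and the second holds after a further hypersurface is removed.

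\begin{definition}[Tame function]
A function $\Phi$ on a cell is \emph{tame of order $r$} if there are a chain $y$ and an analytic map $Y$ from the cell to $GL_r(\R)$ such that:
\begin{enumerate}
\item[(T1)] $\Phi=a^TY\gamma$ and $\partial_iY=\Omega_iY$, where $\gamma\in\R^r$ and the entries of $a$ and $\Omega_i$ lie in $\R[y]$.
\item[(T2)] $Y=EM$, where the entries of $E$ are polynomials in $y$ and in the logarithms of at most $\rho$ positive members of $y$, the matrices $M$ and $M^{-1}$ are bounded, and $\|dM\|\le C|ds|$ for a bounded tuple $s$ of members of $y$.
\end{enumerate}
\end{definition}

By (T1), every partial derivative of $\Phi$ again has the form $\tilde a^TY\gamma$ with $\tilde a\in\R[y]^r$. We use two classical results.

\smallskip
\noindent\emph{The Gauss--Manin connection} \cite[II.6, II.7]{De}, \cite{Ka}. Let $Z(u,\xi)$ be a nonzero polynomial on $\C^\rho\times\C^e$, with zero sets $Z_u\subset\C^e$. Over a dense Zariski open set $B\subset\C^\rho$, the groups $H_e(\C^e,Z_u;\mathbb Z)$ modulo torsion form a local system with quasi-unipotent local monodromy. Its complexification consists of the flat sections of an algebraic vector bundle with a regular singular connection. Integration of $d\xi_1\wedge\dots\wedge d\xi_e$ is an algebraic section of the dual bundle. These properties persist under finite \'etale covers of $B$. (The case of pairs follows from that of smooth families by resolving the generic fibre.)

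\smallskip
\noindent\emph{The canonical extension} \cite[II.5]{De}. Consider a regular singular connection and a smooth compactification of its base with a simple normal crossings boundary. If the monodromy around the boundary is unipotent, then the bundle extends algebraically. Near each point, in an algebraic frame and algebraic local coordinates $t_j$ adapted to the boundary, a fundamental matrix of flat sections is
\begin{equation}\label{eq:deligne}
Y=H(t)\exp\Big(\sum_j\Lambda_j\log t_j\Big).
\end{equation}
Here $H$ is holomorphic and invertible, the $\Lambda_j$ are constant commuting nilpotent matrices, and the matrices $A_j=t_j(\partial_{t_j}Y)Y^{-1}$ are holomorphic and algebraic.

\begin{lemma}\label{lem:tame}
There are $Q\ne0$ and $r\le N^{\kappa_0}$ such that $\Phi$ is tame of order $r$ on every cell of $Q$.
\end{lemma}

\begin{proof}
\textbf{Step 1: $\Phi$ is a period.} Let $T\subset\R^{n\times n}$ be a thin open tube around $G$, and let $\pi\colon T\to G$ be the nearest point map. It is semialgebraic and commutes with left multiplication, so it sends Lebesgue measure to a multiple of $\mu$. Hence $\vol(T)\Phi(u)=\vol(S_u^+)-\vol(S_u^-)$, where
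\[
S_u^\pm=\{(x,z)\in T\times\R:0<\pm z<\pm\tau(u(\pi(x)))\}\subset\R^e,\qquad e=n^2+1.
\]
Each entry of $\pi$ satisfies a fixed nontrivial polynomial equation over $\R[x]$. For each polynomial piece $\tau_l$ of $\tau$, eliminate these entries from $z-\tau_l(u(\pi))$ by successive resultants. The result has degree $O(N)$ in $(x,z)$, and it is nonzero because the original polynomial is monic in $z$. Multiply these resultants with each other, with $z$, and with a nonzero polynomial vanishing on $\partial T$. We obtain a polynomial $Z$ with $\partial S_u^\pm\subset Z_u$. By Milnor's bound on Betti numbers \cite{Mi}, the rank $r'$ of $H_e(\C^e,Z_u;\mathbb Z)$ is $O(N^{2e})$. The implied constants depend only on $G$ and $\sigma$.

The oriented sets $S_u^\pm$ define relative homology classes. By Hardt's triviality theorem \cite[Section 9.3]{BCR}, they vary by isotopy for real $u$ outside a hypersurface, so these classes are flat there. Thus $\Phi$ is the pairing of an algebraic section with a flat section.

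\smallskip
\textbf{Step 2: local factorization.} Pass to the finite \'etale cover $B'\to B$ on which the monodromy is trivial modulo $3$. If a root of unity $\zeta$ is an eigenvalue of such a monodromy matrix, then $(\zeta-1)/3$ is an algebraic integer whose conjugates all have modulus less than one, so $\zeta=1$. The local monodromy is therefore unipotent. Choose a smooth projective compactification of $B'$ with simple normal crossings boundary. Then \eqref{eq:deligne} holds near each of its points.

Write $\log t_j=\ell_j+i\theta_j$. Consider a region where the $\theta_j$ are bounded and, after renumbering, $0<|t_1|\le\dots\le|t_\rho|$. Put
\[
E_j=\sum_{l=0}^{r'}\frac{(\ell_jA_j)^l}{l!},\qquad E=E_1\cdots E_\rho.
\]
Since $H^{-1}A_jH=\Lambda_j+t_jH^{-1}\partial_{t_j}H$, we have $H^{-1}E_jH=e^{\ell_j\Lambda_j}(I+t_jX_j)$, where $X_j$ is a polynomial in $\ell_j$ with holomorphic coefficients. Moving all exponentials to the left gives
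\[
E=He^{\sum_j\ell_j\Lambda_j}\,\Pi\,H^{-1},\qquad\Pi=(I+t_1\tilde X_1)\cdots(I+t_\rho\tilde X_\rho),
\]
where $\tilde X_j$ is a polynomial in $\ell_j,\dots,\ell_\rho$ with holomorphic coefficients.

For $l\ge j$ we have $|\ell_l|\le|\ell_j|$, so $t_j\tilde X_j=O(|t_j|^{1/2})$. On a small polydisc, $\Pi$ and $\Pi^{-1}$ are therefore bounded, and the same holds for
\[
M=E^{-1}Y=H\,\Pi^{-1}e^{i\sum_j\theta_j\Lambda_j}
\]
and its inverse. Moreover,
\[
\|d(t_j\tilde X_j)\|\le C|t_j|^{1/2}\Big(|dt|+\sum_{l\ge j}\frac{|dt_l|}{|t_l|}\Big)\le C\sum_l\frac{|dt_l|}{|t_l|^{1/2}}.
\]
Hence $\|dM\|\le C|ds|$ for $s=(|t_j|^{1/2},\cos\theta_j,\sin\theta_j)_j$.

\smallskip
\textbf{Step 3: the cells.} Finitely many of these polydiscs cover the compactification. Choose semialgebraically, for each $u\in B\cap\R^\rho$, a lift to $B'$ and a polydisc containing it. Outside a hypersurface, the lift is continuous and thus locally the restriction of a biholomorphic map. In particular, no $t_j$ vanishes on an open subset of $\R^\rho$.

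Choose $Q$ so that, on each cell, the lift is continuous, the classes from Step 1 are flat, and the $t_j$ are nonzero. We also require that the polydisc, the order of the $|t_j|$, and the signs of $\operatorname{Re}t_j$ and $\operatorname{Im}t_j$ be constant on each cell. Each $\theta_j$ then has a bounded continuous branch, and $\Phi=a^TY\gamma$ with $\gamma$ constant.

The functions $|t_j|$ and $s$ are semialgebraic. So are the real and imaginary parts of $a$, $A_j$, and $\Omega_l=\sum_jA_j\,\partial_lt_j/t_j$. After enlarging $Q$, they all belong to a chain. Writing complex matrices as real ones gives (T1) and (T2) with $r=2r'$. (If $r'=0$, then $\Phi=0$ and we take $r=1$.)
\end{proof}

\subsubsection{Counting solutions}\label{sec:count}

We use Khovanskii's theorem \cite{Kh}: a square system of polynomial equations of degrees $d_1,\dots,d_m$ in real unknowns and the exponentials of $l$ of them has at most
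\begin{equation}\label{eq:khovanskii}
2^{l(l-1)/2}\,d_1\cdots d_m\,(1+d_1+\dots+d_m)^l
\end{equation}
nondegenerate solutions. His method does not apply directly to $Y$, because the system in (T1) need not be triangular. Replacing equations by Jacobian determinants, as in \cite{Kh,GK}, does not eliminate $Y$. It does eliminate the vector $\gamma$, and this allows us to average over the choice of $Y$.

\begin{proof}[Proof of Proposition~\ref{prop:count}]
Take $Q$ and $r$ from Lemma~\ref{lem:tame}. At the cost of a factor $C^k$, we fix a cell for each block. Let $y$, $s$, and $\gamma$ now denote the concatenated data of the $k$ blocks, and let $Y$, $E$, $M$, and $\Omega_i$ denote the corresponding block diagonal matrices. Suppose that there are at least $\cN<\infty$ nondegenerate solutions in these cells.

\smallskip
\textbf{Step 1: a compact system.} Introduce unknowns $x_0\in\R$ and $\eta\in\R^{rk}$, and write $z=(x,x_0,\eta)\in\R^L$. For large $T$, set
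\[
F_1=|z|^2+|y(x)|^2-T.
\]
Its sublevel sets are compact because the chains contain $1/Q$. Let $F_2,\dots,F_{p+1}$ be the given equations with $Y\gamma$ replaced by $\eta$. They are polynomials in $(z,y)$ of degree at most $CD$. The system
\[
F_1=\dots=F_{p+1}=0,\qquad Y(x)^{-1}\eta=\gamma
\]
has at least $\cN$ nondegenerate solutions. After a small change of the constant terms, we may also assume that $0$ is a regular value of $(F_1,\dots,F_{p+1})$.

Identify the block diagonal matrices with $\R^q$, where $q=kr^2$. For $R\in\R^q$, put
\[
\Xi_R=RY^{-1},\qquad\Psi_R=\Xi_R\,\eta.
\]
A polynomial $F(z,y,\Xi)$ defines a function $F_R(z)=F(z,y(x),\Xi_R(x))$. Since $\partial_i\Xi_R=-\Xi_R\Omega_i$, each partial derivative of $F_R$ comes from a polynomial that \emph{does not depend on $R$} and has degree at most $\deg F+C$.

Call $R\in(0,1)^q$ \emph{good} for polynomials $F_1,\dots,F_m$ if:
\begin{itemize}
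\item $0$ is a regular value of $(F_1,\dots,F_m)_R$;
\item the first $L-m$ components of $\Psi_R$, restricted to the zero set, take some value at $\cN$ or more regular points.
\end{itemize}
For $m=L$, the second condition means that there are at least $\cN$ zeros. By compactness and the implicit function theorem, being good is an open condition in $R$ and the constant terms. Every invertible $R$ is good for $F_1,\dots,F_{p+1}$.

\smallskip
\textbf{Step 2: Rolle's theorem.} Let $m<L$. Let $J$ be the polynomial that represents the Jacobian determinant of $F_1,\dots,F_m$ and the first $L-m$ components of $\Psi_R$. We claim that a good $R$ is also good for $F_1,\dots,F_m,J-\epsilon$ for almost all sufficiently small $\epsilon>0$.

By Sard's theorem, we can perturb the value in the second condition so that its first $L-m-1$ components form a regular value on the zero set. Their preimage is a compact curve $\Gamma$ without boundary. On $\Gamma$, component $L-m$ of $\Psi_R$ takes one value at $\cN$ regular points, and its derivative along a nowhere vanishing tangent field is $J_R$. These points cut the circles containing them into $\cN$ open arcs, and $J_R$ takes both signs on each arc. Hence $J_R=\epsilon$ has $\cN$ solutions on $\Gamma$ for small $\epsilon>0$. Almost every $\epsilon$ is a regular value of $J_R$ on both $\Gamma$ and the zero set. This proves the claim.

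Average over $\epsilon\in(0,\delta)$ and let $\delta\to0$. By the theorems of Fubini and Fatou, there is a single $\epsilon$ such that adding $F_{m+1}=J-\epsilon$ lowers the measure of the good set by at most $1/(2rk)$. After $rk$ steps, we have a system $F=(F_1,\dots,F_L)$ such that $F_R$ has at least $\cN$ nondegenerate zeros for a set of $R\in(0,1)^q$ of measure at least $1/2$. Each step at most doubles the sum of the degrees and adds $CL$. Therefore
\begin{equation}\label{eq:degrees}
\sum_j\deg F_j\le\Delta:=2^L\,CLD.
\end{equation}

\smallskip
\textbf{Step 3: averaging.} Put $\Theta(z,\Xi)=\Xi\,Y(x)$. Let $\Sigma$ be the set of $(z,\Xi)$ such that $R=\Theta(z,\Xi)$ lies in $(0,1)^q$ and $z$ is a nondegenerate zero of $F_R$. It is a $q$-dimensional manifold, locally cut out regularly by $F(z,y(x),\Xi)=0$. By the area formula,
\[
\cN/2\le\int_\Sigma|d\Theta_1\wedge\dots\wedge d\Theta_q|.
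\]
Write $\Theta=XM$ with $X=\Xi E$. On $\Sigma$, the entries of $X=\Theta M^{-1}$ are bounded by $C$. Thus $\varphi=(X,s)$ has at most $Ck$ components, each bounded by $C$. By (T2), each entry of $d\Theta=dX\,M+X\,dM$ is a linear combination of the $d\varphi_j$ whose coefficient vector has norm at most $C$. The Cauchy--Binet formula and Hadamard's inequality give
\[
|d\Theta_1\wedge\dots\wedge d\Theta_q|\le C^q\sum_{|I|=q}\Big|\bigwedge_{j\in I}d\varphi_j\Big|.
\]
The sum has at most $2^{Ck}$ terms. A second use of the area formula yields $\cN\le C^k\cN_0$, where $\cN_0$ is the largest number of nondegenerate solutions $(z,\Xi)$ of a system
\[
F(z,y(x),\Xi)=0,\qquad\varphi_j(z,\Xi)=c_j\quad(j\in I).
\]

This system no longer contains $Y$. Add the $y_j$ as unknowns, with their equations $P_j=0$. Add also the at most $\rho k\le L$ logarithms in $E$ as unknowns $\ell_j$, with equations $e^{\ell_j}=y_j$. Nondegeneracy is preserved. Besides $F=0$, there are at most $Ck$ equations, each of degree at most $C$. By \eqref{eq:khovanskii} and \eqref{eq:degrees},
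\[
\cN_0\le2^{L^2/2}\,\Delta^L\,C^k\,(1+\Delta+Ck)^L\le2^{3L^2}(LD)^{CL}.\qedhere
\]
\end{proof}

\subsubsection{Zeros of periods in one variable}

We now prove the bound on sign changes used for Theorem~\ref{thm:log}. The next lemma follows the strategy of \cite{DLS} for plane curves: Hodge norms of Wronskians control small discs, and integrality of the monodromy controls long annuli. The division into discs and annuli goes back to \cite{BNY}, and the treatment of annuli to Petrov and to Roitman and Yakovenko \cite{RY}.

\begin{lemma}\label{lem:zeros}
Let $S\subset\C$ be finite with $|S|\ge2$. Consider a polarized integral variation of Hodge structure of rank $r$ on $\C\setminus S$, with Hodge types $(p,q)$ satisfying $0\le p,q\le m$. Let $\omega$ be a holomorphic section of its flat bundle whose Hodge norm is $O(|t-s|^{-b})$ near each $s\in S$, where $b\ge0$, and $O(1)$ near infinity. Let $J$ be a component of $\R\setminus S$, and let $\gamma$ be a flat section of the dual bundle along $J$. If $f=\gamma(\omega)$ is real and not identically zero on $J$, then it has at most $(m+r+b+|S|)^C$ zeros there. Here $C$ is an absolute constant.
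\end{lemma}

\begin{proof}
We write $A$ for quantities bounded by an absolute power of $m+r+b+|S|$. They may change from line to line. Let $\delta(t)=\operatorname{dist}(t,S)$, and let $\lambda|dt|$ be the hyperbolic metric of $\C\setminus S$. Then $\lambda\le2/\delta$, and the total hyperbolic area is $2\pi(|S|-1)$. Let $\cE$ be the local space of all periods $\gamma(\omega)$, and let $r_0=\dim\cE$.

\smallskip
\textbf{Step 1: the Hodge metric.} We recall the standard curvature formulas \cite{Sc,Si}. The flat connection is a unitary connection plus $\vartheta\,dt+\vartheta^*d\bar t$, where the Higgs field $\vartheta$ lowers $p$ by one. The Chern curvature of the Hodge metric on the flat bundle is a constant multiple of $[\vartheta,\vartheta^*]$. In the Hilbert--Schmidt norm,
\[
\Delta\log|\vartheta|^2\ge c\,|[\vartheta,\vartheta^*]|^2/|\vartheta|^2
\]
wherever $\vartheta\neq0$, with an absolute $c>0$. If $P$ acts by $p$ on type $(p,q)$, then $|\vartheta|^2=|\operatorname{tr}(P[\vartheta,\vartheta^*])|\le m\sqrt r\,|[\vartheta,\vartheta^*]|$. The Ahlfors--Schwarz lemma now gives $|\vartheta|\le A\lambda$. On every exterior power, we obtain
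\begin{equation}\label{eq:hodge}
\big|d\log\|v\|\big|\le A\lambda|dt|\quad\text{for flat }v,\qquad\Delta\log\|v\|\ge-A\lambda^2\quad\text{for holomorphic }v.
\end{equation}
In particular, on the disc of radius $\delta(t)/2$ about $t$, parallel transport changes norms by a factor of at most $e^A$.

For $k\le r_0$, put $\phi_k=\log\|\omega\wedge\omega'\wedge\dots\wedge\omega^{(k-1)}\|$, which is not identically $-\infty$. By Cauchy's estimates, $\phi_k\le-A\log|t-s|+O(1)$ near $s\in S$, and $\phi_k\le O(1)$ near infinity. Let $\nu$ be $A$ times the sum of hyperbolic area and the counting measure of $S$, and put
\[
p_\nu(t)=\int\log\frac{|t-w|}{1+|w|}\,d\nu(w).
\]
By \eqref{eq:hodge}, $\phi_k+p_\nu$ extends to a subharmonic function on $\C$ that is at most $\nu(\C)\log(1+|t|)+O(1)$. By the Riesz representation theorem, it equals $p_{\nu'}$ plus a constant, with $\nu'(\C)\le\nu(\C)$. The mean oscillation of $\log|t-w|$ on discs is bounded by an absolute constant. Hence the mean oscillation of $\phi_k$ on every disc is at most $A$.

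\smallskip
\textbf{Step 2: small discs.} For $a\notin S$, let $D_a$ be the disc of radius $\delta(a)/100$ about $a$, and let $jD_a$ be its concentric dilate. By Step 1 and Markov's inequality, there is $t_0\in D_a$ at which every $\phi_k$ is at least its mean over $50D_a$ minus $A$.

Apply Gram--Schmidt to $\omega(t_0),\dots,\omega^{(r_0-1)}(t_0)$, and extend the inner products with the resulting vectors to flat functionals. Their values on $\omega$ form a basis $y_1,\dots,y_{r_0}$ of $\cE$. The Wronskians $w_k=\operatorname{Wr}(y_1,\dots,y_k)$ satisfy $\log|w_k(t_0)|=\phi_k(t_0)$, and $\log|w_k|\le\phi_k+A$ on $50D_a$. The mean value inequality gives $|w_k|\le e^A|w_k(t_0)|$ on $40D_a$. By Jensen's formula and the Borel--Carath\'eodory inequality, $w_k$ is on $2D_a$ the product of a polynomial of degree at most $A$ and a function $e^g$ with $|g'|\le A/\delta(a)$. Thus $\Var\arg w_k\le A$, where $\Var$ denotes total variation along a circular arc in $2D_a$ that avoids the zeros.

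We use Voorhoeve's inequality $\Var\arg h\le\Var\arg h'+3\pi$ for such arcs \cite{Vo}. It follows by applying Rolle's theorem to $\operatorname{Im}(e^{-i\theta}h)$ and integrating over $\theta\in[0,\pi]$. For $0\ne y\in\cE$, put $g_k=\operatorname{Wr}(y_1,\dots,y_k,y)$ and $w_0=1$. Then
\[
g_0=y,\qquad g_{r_0}=0,\qquad(g_{k-1}/w_k)'=w_{k-1}g_k/w_k^2.
\]
If $k$ is the first index with $g_k=0$, then $g_{k-1}$ is a multiple of $w_k$. Descending from this index gives $\Var\arg y\le A$. By continuity, this holds on every circular arc in $2D_a$ on which $y\ne0$. By the argument principle, $y$ has at most $A$ zeros in $D_a$.

\smallskip
\textbf{Step 3: long annuli.} Let $\ell$ be a sufficiently large absolute power of $m+r+b+|S|$. Suppose that $a\in\R$, that $[a+\alpha,a+\beta]\subset J$ with $\alpha>0$, and that the annulus $e^{-\ell}\alpha\le|t-a|\le e^\ell\beta$ misses $S$. We show that $f$ has at most $A$ zeros in this interval. The case of $[a-\beta,a-\alpha]$ is the same.

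The circle $|t-a|=\alpha$ has hyperbolic length at most $\pi^2/\ell$. By \eqref{eq:hodge}, the eigenvalues of its monodromy have modulus at most $e^{A/\ell}$, where this $A$ does not depend on $\ell$. The monodromy is integral. A nonzero algebraic integer of degree at most $r$ whose conjugates all have modulus at most $1+(30r^2\log6r)^{-1}$ is a root of unity \cite{BM}. By our choice of $\ell$, the eigenvalues on $\cE$ are therefore $e^{2\pi ic_1},\dots,e^{2\pi ic_{r_0}}$ with real $c_j$.

In the coordinate $z=\log(t-a)$, put $f_0=f$ and
\[
f_j(z)=\frac1{2i}\Big(e^{-i\pi c_j}f_{j-1}(z+i\pi)-e^{i\pi c_j}f_{j-1}(z-i\pi)\Big).
\]
Each $f_j$ is a vertical translate of a period, and $f_{r_0}=0$ by the Cayley--Hamilton theorem. For real $z$, Schwarz reflection gives $f_j(z)=\operatorname{Im}(e^{-i\pi c_j}f_{j-1}(z+i\pi))$. Let $Z_j$ be the number of zeros of $f_j$ in $[\log\alpha,\log\beta]$, with $Z_j=0$ if $f_j=0$.

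If $f_{j-1}\ne0$, apply the argument principle to it on the rectangle over this interval with $|\operatorname{Im}z|\le\pi$. After a slight enlargement of the interval, the vertical sides contain no zeros. They correspond to circles covered by a bounded number of discs $D_t$, so they contribute at most $A$ by Step 2. Each horizontal side contributes at most $\pi(Z_j+1)$. Zeros on a horizontal side are avoided by small inward semicircles, which contribute negatively. After these zeros are factored out by a real polynomial in $z\mp i\pi$, the same bound applies. Hence $Z_{j-1}\le Z_j+A$, and so $Z_0\le A$.

\smallskip
\textbf{Step 4: covering $J$.} Assign to each $t\in J$ the real part $a$ of a nearest point of $S$, so that $|t-a|\le\delta(t)$. Fix one of these at most $|S|$ values of $a$. Call a positive radius \emph{bad} if it is within a factor $e^\ell$ of $|s-a|$ for some $s\in S$. The points assigned to $a$ with $|t-a|$ bad are covered by $O(\ell|S|)$ discs $D_t$, to which Step 2 applies. The other positive radii form at most $|S|+1$ intervals. Each gives two real intervals that miss $S$. If one of these meets $J$, then Step 3 applies to all its compact subintervals. Adding these bounds and the points $t=a$ proves the lemma.
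\end{proof}

\begin{lemma}\label{lem:signs}
For a compact Lie group $G$, there is $\kappa_1$ such that $F_u-F_v$ has at most $N^{\kappa_1}$ sign changes for all $N\ge2$ and $u,v\in\cP_N$.
\end{lemma}

\begin{proof}
Add coordinates to $\R^{n\times n}$ so that $G\subset\R^m$ has even codimension $2a\ge4$. Choose a left-invariant polynomial $q\ge0$ that vanishes exactly on $G$, has positive definite Hessian on the normal spaces of $G$, and tends to infinity at infinity. To obtain it, average over $G$ a sum of squares of generators of the ideal of $G$, including the entries of $x^Tx-I$ and the added coordinates. Represent $u$ by a polynomial of degree at most $N$, fix an even $D=O(N)$ with $D>\max\{m,2N+\deg q\}$, and put
\[
H_u(x)=-u(x)+\Lambda\,q(x)(1+|x|^2)^N+\epsilon\sum_{i=1}^mx_i^D.
\]
Let first $\epsilon\downarrow0$ and then $\Lambda\to\infty$. Rescaling the normal coordinates by $\Lambda^{-1/2}$ shows that
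\[
\Lambda^a\vol\{H_u\le t\}\to c\int_G(u+t)_+^a\,d\mu\qquad\text{in }L^1_{\mathrm{loc}}(\R),
\]
where $c>0$ does not depend on $u$. The limit measure is Haar measure by invariance. Consequently, a positive multiple of $F_u-F_v$ is a distributional limit of
\[
f(t)=\Lambda^a\Big(\frac d{dt}\Big)^{a-1}\big(\vol\{H_u\le t\}-\vol\{H_v\le t\}\big).
\]

Fix $\epsilon,\Lambda>0$. Let $S$ consist of $\pm i$ and the complex critical values of $H_u$ and $H_v$. The leading form of $H_u$ defines a smooth projective hypersurface. Hence $|S|\le2D^m+2$, and the projective closure of $\{H_u=t\}\subset\C^m$ is smooth for $t\notin S$. Its primitive middle cohomology is a polarized integral variation of Hodge structure of rank at most $D^m$. Since $D>m$, the residue form $\omega_u=dx/dH_u$ is holomorphic on the projective closure. On each component of $\R\setminus S$, the derivative of $\vol\{H_u\le t\}$ is the integral of $\omega_u$ over the compact real level set.

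The squared Hodge norm of $\omega_u$ is a multiple of $\int|\omega_u\wedge\bar\omega_u|$. It is locally integrable in $t\in\C$. Indeed, the part inside a large ball is integrable by Fubini's theorem, and the rest is locally bounded because the family is smooth near the hyperplane at infinity. The mean value inequality and \eqref{eq:hodge} give $\|\omega_u\|=O(|t-s|^{-1})$ near $s\in S$. The substitution $x=t^{1/D}x'$ produces a family that is smooth at $t=\infty$, and shows that $\|\omega_u\|=O(|t|^{m/D-1})$ there.

By Cauchy's estimates, Lemma~\ref{lem:zeros} applies, with $b=a-1$, to the derivative of order $a-2$ of $(\omega_u,\omega_v)$ in the direct sum of the two variations. Thus, on each component of $\R\setminus S$, the function $f$ either vanishes or has at most $D^{O(m)}$ zeros, uniformly in $\epsilon$ and $\Lambda$.

Suppose that $F_u-F_v$ has at least $Z$ sign changes. Choose $Z+1$ disjoint intervals on which it has alternating strict signs, and a nonzero nonnegative test function in each. If $f$ is close enough to the limit, it takes the corresponding sign somewhere in every such interval that misses $S$. At least $Z-2|S|$ consecutive pairs of intervals lie in one component of $\R\setminus S$, and each pair yields a different zero. Hence $Z\le2|S|+(|S|+1)D^{O(m)}$.
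\end{proof}

\subsection{Lower bounds on the VC dimension}

In this subsection, $\sigma$ is any activation. All shattered signals belong to $\cR(G)$, so they are smooth if $G$ is a Lie group.

\begin{theorem}[Kernels of infinite rank]\label{thm:infinite}
Let $G$ be a compact group, and let $\K$ be a kernel that is not band-limited. Then $\vcdim(\cH(\K))=\infty$.
\end{theorem}

\begin{theorem}[Kernels of finite rank]\label{thm:finite}
Let $G$ be a compact Lie group of dimension $d\ge0$, and let $0<\rank(\K)<\infty$. Then, for every $U\ge1$,
\[
\vcdim(\cH_U(\K))\ge U\Big\lfloor\log_2\frac{\rank(\K)}{(d+1)U}\Big\rfloor.
\]
\end{theorem}

\begin{proof}[Proof of Theorems~\ref{thm:infinite} and~\ref{thm:finite}]
Definition~\ref{def:moment} introduces a number $R(\K)$. Lemma~\ref{lem:shatter} shows that $\vcdim(\cH_U(\K))\ge Um$ whenever $R(\K)\ge U2^m$. By Lemma~\ref{lem:Rinfinite}, $R(\K)=\infty$ under the assumptions of the first theorem. By Lemma~\ref{lem:Rfinite}, $R(\K)\ge\rank(\K)/(d+1)$ under those of the second.
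\end{proof}

\subsubsection{Moments and shattering}

The classes $\cH_U(\K)$ see only the distribution of $u=f*\K$ under $\mu$. We measure the number of directions in which this distribution can vary.

\begin{definition}[Moment rank]\label{def:moment}
For $k\ge0$ and $u\in V_\K$, put $p_k(u)=\frac1{k+1}\int_Gu^{k+1}d\mu$, so that $dp_k(u)v=\int_Gu^kv\,d\mu$. Let $R(u)$ be the dimension of the span of the functionals $dp_k(u)$ on $V_\K$. The \emph{moment rank} of $\K$ is $R(\K)=\sup_uR(u)$.
\end{definition}

\begin{lemma}\label{lem:shatter}
If $R(\K)\ge U2^m$, then $\vcdim(\cH_U(\K))\ge Um$.
\end{lemma}

\begin{proof}
Choose $u$ with $R(u)\ge U2^m$. For all but countably many $c$, the function $u+c$ meets the break points of $\sigma$ only on a null set. For these $c$ and all $v\in V_\K$, dominated convergence gives
\begin{equation}\label{eq:linear}
\int_G\sigma(u+\epsilon v+c)\,d\mu=\int_G\sigma(u+c)\,d\mu+\epsilon\beta_c(v)+o(\epsilon),\qquad\beta_c(v)=\int_G\sigma'(u+c)\,v\,d\mu.
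\end{equation}
Suppose that all $\beta_c(v)$ vanish, and let $\nu$ be the image of the signed measure $v\mu$ under $-u$. Then $\sigma'*\nu=0$ on $\R$. A high derivative of $\sigma$ is a nonzero distribution with finite support. Its Fourier transform and that of $\nu$ are entire and have product zero. Hence $\nu=0$, and so $dp_k(u)v=0$ for all $k$. It follows that the $\beta_c$ span a space of dimension at least $R(u)$.

We can therefore choose numbers $c_{j,A}$, for $1\le j\le U$ and $A\subset\{1,\dots,m\}$, whose functionals are linearly independent. For $1\le j\le U$ and $1\le i\le m$, choose $v_{j,i}\in V_\K$ with
\[
\beta_{c_{l,A}}(v_{j,i})=\begin{cases}1&\text{if }l=j\text{ and }i\in A,\\-1&\text{if }l=j\text{ and }i\notin A,\\0&\text{if }l\ne j.\end{cases}
\]
Take $f_{j,i}\in\cR(G)$ with $f_{j,i}*\K=u+\epsilon v_{j,i}$. Given sets $A_1,\dots,A_U$, use the biases $c_j=c_{j,A_j}$ and $c_0=-\sum_j\int_G\sigma(u+c_j)\,d\mu$. By \eqref{eq:linear}, the output on $f_{j,i}$ is $\epsilon+o(\epsilon)$ if $i\in A_j$, and $-\epsilon+o(\epsilon)$ otherwise. There are finitely many choices of the sets, so one small $\epsilon>0$ works for all of them.
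\end{proof}

\subsubsection{Estimates of the moment rank}

We use the following consequence of the implicit function theorem twice. Suppose that $R=R(\K)$ is finite, that $V\subset V_\K$ is a finite-dimensional subspace, and that $dp_{k_1},\dots,dp_{k_R}$ are independent on $V$ at $u\in V$. Near $u$, the level set of $(p_{k_1},\dots,p_{k_R})$ through $u$ is a connected submanifold of $V$. By the maximality of $R$, every $dp_k$ vanishes on its tangent spaces. Thus \emph{all moments are constant on this submanifold}.

\begin{lemma}\label{lem:Rinfinite}
If $\rank(\K)=\infty$, then $R(\K)=\infty$.
\end{lemma}

\begin{proof}
Suppose that $R=R(\K)$ is finite. Since $R(0)\le1\le R(u)$ for $u\ne0$, it is attained at some $u\ne0$. Choose independent functionals $dp_{k_1}(u),\dots,dp_{k_R}(u)$.

The translates of $u^{k_1},\dots,u^{k_R}$ span a finite-dimensional space. The elements of $V_\K$ orthogonal to it form a nonzero invariant subspace of $\cR(G)$, which contains a finite-dimensional invariant subspace $V'\ne0$. Let $v_1,\dots,v_s$ be an orthonormal basis of $V'$. The function $\sum_iv_i^2$ is translation invariant, so it is the constant $s$.

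Choose a finite-dimensional $V\subset V_\K$ that contains $u$ and $V'$, and on which the $R$ functionals are independent. Each $v_i$ is tangent at $u$ to the submanifold described above. Take a curve in this submanifold through $u$ with velocity $v_i$, and call its acceleration $z_i$. Differentiating $p_{2j+1}$ twice along the curve gives
\[
(2j+1)\int_Gu^{2j}v_i^2\,d\mu+\int_Gu^{2j+1}z_i\,d\mu=0.
\]
Summing over $i$, with $z=\sum_iz_i$, we obtain
\[
(2j+1)\,s\int_Gu^{2j}\,d\mu\le\|uz\|_\infty\int_Gu^{2j}\,d\mu\qquad\text{for all }j.
\]
This is impossible for large $j$.
\end{proof}

\begin{lemma}\label{lem:Rfinite}
If $G$ is a compact Lie group of dimension $d$ and $0<\rank(\K)<\infty$, then $\rank(\K)\le(d+1)R(\K)$.
\end{lemma}

\begin{proof}
Put $V=V_\K$ and $R=R(\K)$. Choose moments $p_{k_1},\dots,p_{k_R}$ whose differentials are independent at generic points. Consider the norm $h(u)=\max_G|u|$ on $V$. It is the support function of the set $X\subset V^*$ of signed point evaluations. This set is an orbit of the compact group $G\times\{\pm1\}$, so it is an algebraic manifold of dimension at most $d$. Thus $h$ is semialgebraic, and it is analytic on finitely many connected open sets with dense union. On each of them,
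\begin{equation}\label{eq:identities}
\rank\nabla^2h\le d,\qquad dh\wedge dp_{k_1}\wedge\dots\wedge dp_{k_R}=0.
\end{equation}
The first relation holds because $dh$ takes values in $X$. The second holds because the moments determine $h$.

Let $P(u,c)$ be the product of the distinct irreducible complex polynomials that vanish on the graphs of these analytic pieces. We can take it to be real, and $P(u,h(u))=0$ on $V$ by continuity. Near a generic $u_0\in V$, its roots $c_1(u),\dots,c_s(u)$ are distinct holomorphic functions on $V\otimes\C$. By irreducibility, each is an analytic continuation of a piece of $h$, and so satisfies \eqref{eq:identities}. We choose $u_0$ so that, in addition, the leading coefficient of $P$ is nonzero, the $dp_{k_i}$ are independent, and the ranks of each $\nabla^2c_j$ and of the family $(dc_j)_j$ are locally constant.

The last rank is some $R'\le R$. After renumbering, every $c_j$ is locally a function of $c_1,\dots,c_{R'}$. Consider
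\[
E=\{v\in V\otimes\C:dc_j(u_0)v=0\text{ and }\nabla^2c_j(u_0)v=0\text{ for all }j\}.
\]
By the chain rule, the conditions with $j\le R'$ imply the others. Hence $E$ has codimension at most $(d+1)R$. Complex conjugation permutes the roots, so it preserves $E$. If $\dim V>(d+1)R$, then $E$ contains a real vector $v\ne0$.

The local fibres of a gradient map of constant rank are affine, as in \cite{HN}. Indeed, by the symmetry of the Hessian, the tangent space of a fibre is the annihilator of the tangent space of the image. It is therefore the same at all points of the fibre. Hence $dc_j$ is constant along $u_0+tv$ for small $t$. Since $dc_j(u_0)v=0$, so is $c_j$. Thus
\[
P(u_0+tv,c)=l(t)\prod_j\big(c-c_j(u_0)\big)
\]
for a nonzero polynomial $l$. This holds for small $t$, and hence for all $t$. Outside the zeros of $l$, the function $h(u_0+tv)$ then takes only the values $c_j(u_0)$. This is impossible because $h$ is a norm and $v\ne0$.
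\end{proof}

\end{document}
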